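\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{construction}{Construction}
\newcommand{\pre}{\mathrm{Pre}}
\newcommand{\suf}{\mathrm{Suf}}
\newcommand{\bd}[1]{\boldsymbol{#1}}

\begin{document}
\title[Non-overlapping codes without the subword condition]{On variable-length non-overlapping codes without the subword condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{non-overlapping code, cross-fix-free code, variable-length, Kraft sum}
\maketitle

\begin{abstract}
In a variable-length non-overlapping code, no proper prefix of a codeword is a suffix of a codeword, and no codeword is a subword of another. Wang and Wang showed that a $q$-ary code of this kind with lengths at most $n$ has at most $C(n,q)$ words, where $C(n,q)$ is the fixed-length maximum. We ask what happens if a codeword may occur strictly inside another, though still not as a prefix or suffix. This gives the cross-fix-free codes of Bilotta. We prove that their maximum size is still exactly $C(n,q)$ for all $n,q\ge2$, except for $q=2$ and $n\in\{4,6,8\}$, where it is $C(n,2)+1$. With no upper limit on the lengths, the relaxation matters a great deal. For fixed $q$, the supremum of the Kraft sums of cross-fix-free codes with lengths at least $n$ is asymptotic to $1/\sqrt{en}$. Moreover, a single infinite cross-fix-free code can have at least $c\,q^nn^{-3/2}$ words of every large length $n$ if $c<1/(2\sqrt\pi)$, and cannot if $c>1/(2\sqrt\pi)$.
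\end{abstract}

\section{Introduction}\label{sec-intro}
Non-overlapping codes were introduced for frame synchronization~\cite{Gilbert60,Leven64}, and are now also used as addresses in DNA storage~\cite{Yazdi18}. A set of $q$-ary words of length at least $2$ is {\em non-overlapping} if 1) no proper prefix of a codeword is a proper suffix of a codeword, and 2) no codeword is a subword of another. We call 2) the {\em subword condition}. It is vacuous when all codewords have the same length.

The fixed-length case is by now well understood. Write $C(n,q)$ for the largest size of a $q$-ary non-overlapping code of length $n$. Levenshtein~\cite{Leven70} proved that
\begin{equation}\label{eq-lev}
 C(n,q)\le \frac{(n-1)^{n-1}}{n^n}\,q^n ,
\end{equation}
and equality holds when $n$ divides $q$~\cite{Blackburn15}. Values for small parameters were computed in~\cite{Chee13,Stan24}. Recently, Blackburn~\cite{Blackburn26} showed that $C(n,q)\sim (q-1)q^{n-1}/(en)$ for fixed $q$, and Chee~\cite{Chee26} determined $C(n,q)$ for fixed $n$ and large $q$.

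For variable lengths, Wang and Wang~\cite{WW24} proved that a non-overlapping code with lengths at most $n$ has at most $C(n,q)$ words. Other upper bounds appear in~\cite{WW22,Shen24}. All these results assume the subword condition. The original definition of Bilotta~\cite[Definition~2.1]{Bilotta17} is weaker: besides 1), it only forbids a codeword to be a prefix or a suffix of another. He calls such codes {\em cross-fix-free}, and shows that the primitive Dyck words
\[
 01,\quad 0011,\quad 000111,\quad 001011,\quad\dots
\]
form one. The proof in~\cite{WW24} pads the short codewords with suffixes of codewords, and it breaks down for this class. Indeed, $\{01,0011\}$ has two words while $C(4,2)=1$. It is therefore natural to ask how much can be gained by allowing codewords to lie inside each other. We are not aware of earlier work on this question.

In this paper, we answer it in three settings. If the lengths are at most $n$, nothing is gained, except for one extra word when $q=2$ and $n\in\{4,6,8\}$ (Theorem~\ref{thm-size}). If the lengths are at least $n$ and $q$ is fixed, the Kraft sum, which is at most $1/n$ under the subword condition, can be as large as $(1+o(1))/\sqrt{en}$ and no larger (Theorem~\ref{thm-kraft}). Finally, if one infinite code has to serve all large lengths $n$, the best possible number of words of length $n$ has order $q^nn^{-3/2}$, and we find the sharp constant (Theorem~\ref{thm-inf}). The upper bound in Theorem~\ref{thm-kraft} also follows from an inequality of Zakharov~\cite{Zak26}; what is new there is that a single code comes close to it.

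Section~\ref{sec-pre} fixes the notation and recalls the decomposition on which all the proofs rest. Sections~\ref{sec-size}, \ref{sec-kraft} and~\ref{sec-inf} treat the three settings in turn, and Section~\ref{sec-con} concludes.

\section{Preliminaries}\label{sec-pre}
Throughout, $n,q\ge2$. Words are nonempty strings over $\mathbb Z_q=\{0,\dots,q-1\}$, and $|\bd u|$ is the length of $\bd u$. The sets of proper prefixes and proper suffixes of $\bd u$ are $\pre(\bd u)$ and $\suf(\bd u)$. A {\em code} is a finite or infinite set of words of length at least $2$. For a set $T$ of words, $T_m$, $T_{\le m}$ and $T_{>m}$ consist of its words of length $m$, at most $m$, and more than $m$.

\begin{definition}[Cross-fix-free codes]
A set $T$ of words is {\em overlap-free} if $\pre(\bd u)\cap\suf(\bd v)=\emptyset$ for all $\bd u,\bd v\in T$, equal or not. An overlap-free code is {\em cross-fix-free} if no codeword is a proper prefix or a proper suffix of a codeword. The largest size of a $q$-ary cross-fix-free code with lengths at most $n$ is denoted by $B(n,q)$.
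\end{definition}

Equivalently, a code $S$ is cross-fix-free if for all $\bd u,\bd v\in S$,
\begin{equation}\label{eq-cff}
 \bd p \text{ is a prefix of }\bd u\text{ and a suffix of }\bd v\quad\Longrightarrow\quad \bd p=\bd u=\bd v .
\end{equation}
Non-overlapping codes are cross-fix-free, so $B(n,q)\ge C(n,q)$.

The next notion is a form of the classical bisections of free monoids~\cite[Chapter~8]{BPR10}. It was applied to fixed-length non-overlapping codes in~\cite{Fimmel19,Stan24,Blackburn26}.

\begin{definition}[Splittings]
A {\em splitting} is built level by level. Let $X_1=\mathbb Z_q$ and
\[
 X_m=\{\bd a\bd b:\ \bd a\in L_j,\ \bd b\in R_{m-j},\ 1\le j<m\}\qquad(m\ge2).
\]
At each level $m$, the set $X_m$ is partitioned into two {\em sides} $L_m$ and $R_m$, subject only to $L_1,R_1\neq\emptyset$. We write $X,L,R$ for the unions over all levels, and $x_m,\ell_m,r_m$ for the sizes of $X_m,L_m,R_m$.
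\end{definition}

Lemma~\ref{lem-split} is known~\cite{Stan24,Blackburn26}, and Lemma~\ref{lem-comp} adapts a fixed-length argument from the same papers. We include the short proofs.

\begin{lemma}\label{lem-split}
Every splitting has the following properties.
\begin{enumerate}
\item[(i)] $X$ is overlap-free. No word of $L$ is a proper suffix of a word of $X$, and no word of $R$ is a proper prefix of a word of $X$.
\item[(ii)] For $m\ge2$, each word of $X_m$ is uniquely a product $\bd a\bd b$ with $\bd a\in L$ and $\bd b\in R$. Thus $x_m=\sum_{j=1}^{m-1}\ell_jr_{m-j}\le C(m,q)$.
\item[(iii)] $x_2\ge q-1$, and $x_m\ge x_{m-1}+\sum_{j=2}^{m-2}\ell_jr_{m-j}$ for $m\ge3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bd p$ be a prefix of $\bd u\in X$ and a suffix of $\bd v\in X$. Call $(\bd u,\bd v,\bd p)$ {\em bad} if $\bd p\ne\bd u$ or $\bd u\in L$, and also $\bd p\neq\bd v$ or $\bd v\in R$. Any violation of (i) is a bad triple. Take a bad triple with $|\bd u|+|\bd v|$ minimal. Since $L\cap R=\emptyset$, we may assume by symmetry that $\bd p\ne\bd u$. Write $\bd u=\bd a\bd b$ with $\bd a\in L$, $\bd b\in R$. If $|\bd p|\le|\bd a|$, then $(\bd a,\bd v,\bd p)$ is bad. Otherwise $\bd p=\bd a\bd p'$ and $(\bd b,\bd v,\bd p')$ is bad. Both contradict minimality, and (i) follows.

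If $\bd a\bd b=\bd a'\bd b'$ are two factorizations with $|\bd a|<|\bd a'|$, then $\suf(\bd a')\cap\pre(\bd b)\ne\emptyset$, contrary to (i). This gives (ii). Part (iii) follows from (ii) and $\ell_1,r_1\ge1$.
\end{proof}

We call $\bd a$ and $\bd b$ in (ii) the {\em left} and {\em right factors} of $\bd a\bd b$.

Now let $S$ be a nonempty cross-fix-free code. A word is {\em permitted in $L$} if it is not a proper suffix of a codeword, and {\em permitted in $R$} if it is not a proper prefix of a codeword. Every word is permitted on at least one side. A word that ends with a codeword is permitted in $L$, and one that begins with a codeword is permitted in $R$. In particular, {\em codewords are permitted on both sides}. A splitting is {\em compatible} with $S$ if each of its words lies on a permitted side. Such splittings exist, and at each level any permitted choices may be made.

\begin{lemma}\label{lem-comp}
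If the levels below $m$ are compatible with $S$, then $S_m\subseteq X_m$.
\end{lemma}

\begin{proof}
Write $\bd w\in S_m$ as a product of as few words of $X_{\le m}$ as possible; this can be done since the letters lie in $X$. If there are at least two words in the product, the first lies in $L$ and the last in $R$. Then some word of $L$ is followed by a word of $R$, and the two can be merged, a contradiction.
\end{proof}

\section{The maximum size of cross-fix-free codes}\label{sec-size}
In this section, we determine $B(n,q)$. The plan is to place each short codeword $\bd w$ in a splitting so that a power of $\bd w$, joined to one more word, lies in $X_n$. This fails only for a few lengths dividing $n$, and we then show that $X_n$ has room to spare.

Since $B(2,q)=C(2,q)$ trivially, let $n\ge3$. Among the cross-fix-free codes of size $B(n,q)$ with lengths at most $n$, fix one, $S$, whose total length is largest. Put $s_i=|S_i|$.

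\begin{lemma}\label{lem-ext}
{\rm(i)} Any two distinct $\bd u,\bd v\in S$ satisfy $2|\bd u|+2|\bd v|>n$.

{\rm(ii)} If $3i\le n$, then $s_i\le1$ or $s_{2i}\le1$.
\end{lemma}

\begin{proof}
Let $\bd p$ be a prefix of a product $\bd u_1\cdots\bd u_k$ of codewords and a suffix of a product $\bd v_1\cdots\bd v_h$ of codewords. Write $\bd p=\bd p'\bd v_{j+1}\cdots\bd v_h$ with $\bd p'$ a suffix of $\bd v_j$, and $\bd p'=\bd u_1\cdots\bd u_{i-1}\bd p''$ with $\bd p''$ a prefix of $\bd u_i$. By~\eqref{eq-cff}, $\bd p''=\bd u_i=\bd v_j$, so $\bd p'=\bd v_j$. As $S$ is a prefix code, $(\bd v_j,\dots,\bd v_h)$ is then an initial segment of $(\bd u_1,\dots,\bd u_k)$. Hence a family of sequences of codewords that satisfies~\eqref{eq-cff} over the alphabet $S$ spells a cross-fix-free code of the same size.

If (i) fails, replace $\bd u,\bd v$ by $\bd u\bd v$ and $\bd u\bd u\bd v\bd v$. If (ii) fails, replace two words $\bd u,\bd u'\in S_i$ and two words $\bd v,\bd v'\in S_{2i}$ by $\bd u\bd v,\bd u\bd v',\bd u'\bd v,\bd u'\bd v'$. In both cases the new code is cross-fix-free, has the same size and lengths at most $n$, and has a larger total length. This is a contradiction.
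\end{proof}

Suppose that at least one of the two factors of a word of $X$ is a codeword. That factor is called the {\em owner} of the word. If both factors are codewords, the owner is the longer one, and the right one in case of a tie. A word with an owner is not a codeword.

\begin{construction}\label{cons-pad}
Start from a compatible partition of $X_1$. At each level $i\ge2$, proceed as follows.
\begin{enumerate}
\item[1.] Put each word owned by its right factor in $L$, and each word owned by its left factor in $R$.
\item[2.] Put each remaining word of $X_i\setminus S_i$ on a permitted side, and do the same with $S_i$ if $i\ge n$.
\item[3.] If $i<n$, place $S_i$ by one of three rules.
\begin{enumerate}
\item[(a)] If $i\nmid n$, pick $\bd y\in X_t$, where $t=n\bmod i$, and put all of $S_i$ on the side opposite to $\bd y$.
\item[(b)] If $i\mid n$ and $S_i\ne X_i$, pick $\bd y\in X_i\setminus S_i$, and put all of $S_i$ on the side opposite to $\bd y$.
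\item[(c)] If $i\mid n$ and $S_i=X_i$, put $\lceil s_i/2\rceil$ codewords in $L$ and the others in $R$. As an exception, if $q=i=2$, put the only codeword in $R$.
\end{enumerate}
\end{enumerate}
\end{construction}

All these placements are permitted, so the splitting is compatible with $S$, and $S\subseteq X$. We use the remaining freedom to normalize the first levels. Reversing all codewords if necessary, we assume that $\ell_1\le r_1$.

For $q=2$ we name the letters so that $L_1=\{0\}$ and $R_1=\{1\}$. Reversing and complementing all codewords preserves this, fixes the words $01$ and $0011$, and interchanges prefixes with suffixes. If $01\notin S$, we use this symmetry to make $01$ permitted in $R$, and put it there. If $01\in S$, we use it to make $0011$ permitted in $L$, and put $0011$ there in step 2 unless it is a codeword. If $01\in S$ and $n$ is odd, we also pick $\bd y=0$ at level $2$. Thus {\em for $q=2$ we always have $01\in R$}.

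Let $\bd w\in S$ and $\bd y\in X$ lie on opposite sides, with $|\bd y|<|\bd w|$ or $\bd y\notin S$. By step 1 and induction on $k\ge1$,
\begin{equation}\label{eq-pad}
 \bd y\bd w^k\in L\ \text{ if }\bd w\in R,\qquad \bd w^k\bd y\in R\ \text{ if }\bd w\in L,
\end{equation}
and the owner of this word is $\bd w$. By the rule for ties, the first statement also holds when $\bd y\in S$ and $|\bd y|=|\bd w|$.

For $2\le i<n$, let $o_i$ be the number of words of $X_n$ whose owner has length $i$. Call the level $i$ {\em deficient} if $o_i<s_i$, unless $n=3i$ and $s_i\ge2$. Let $d$ be the number of deficient levels.

\begin{lemma}\label{lem-def}
We have $|S|\le x_n+d$. If $i$ is deficient, then $i\mid n$ and $S_i=X_i$, and either $s_i=1$, or $s_i\in\{2,3\}$ and $n=2i$.
\end{lemma}

\begin{proof}
Clearly $x_n\ge s_n+\sum_i o_i$. Under rules (a) and (b), Eq.~\eqref{eq-pad} gives a word of length $n$ owned by each $\bd w\in S_i$, so $o_i\ge s_i$. Under rule (c), the words $\bd y\bd w^{n/i-1}$ with $\bd y\in L_i$ and $\bd w\in R_i$ show that $o_i\ge\lfloor s_i^2/4\rfloor$. This is at least $s_i$ for $s_i\ge4$, and equals $s_i-1$ for $1\le s_i\le3$.

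Suppose that $o_i<s_i$ and $s_i\ge2$. By Lemma~\ref{lem-ext}(i), $n=2i$ or $n=3i$. In the second case, $s_{2i}\le1$ by Lemma~\ref{lem-ext}(ii). Every word of $X_n$ with factors of lengths $i$ and $2i$, in either order, has an owner. Since $\ell_i,r_i\ge1$, Lemma~\ref{lem-split}(iii) gives
\[
 o_i+o_{2i}\ge \ell_ir_{2i}+\ell_{2i}r_i\ge x_{2i}\ge x_{2i-1}+\ell_ir_i\ge s_i+1\ge s_i+s_{2i}.
\]
So the levels $i$ and $2i$ together lose nothing, and the level $2i$ is not deficient. Summing over the levels proves the lemma.
\end{proof}

To compare $x_n$ with $C(n,q)$, we optimize the upper half of the levels with the lower half fixed, in the spirit of the optimality conditions of~\cite[Section~4]{Stan24}. Define integers $F_t$ by $F_0=1$ and
\[
 F_t=\max\Big\{\sum_{j=1}^t r_jF_{t-j},\ \sum_{j=1}^t\ell_jF_{t-j}\Big\}.
\]
Put $\lambda_t=F_t-\sum_{j=1}^t r_jF_{t-j}$ and $\rho_t=F_t-\sum_{j=1}^t\ell_jF_{t-j}$. These integers are nonnegative, and one of the two is zero. Let $h=\lfloor n/2\rfloor$, and for $m>h$ let $T_m$ be the sum of $\ell_ar_b$ over $a,b\le h$ with $a+b=m$.

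\begin{lemma}\label{lem-loss}
We have
\[
 x_n+\sum_{h<m<n}(\ell_m\lambda_{n-m}+r_m\rho_{n-m})=\sum_{h<m\le n}T_mF_{n-m}\le C(n,q).
\]
\end{lemma}

\begin{proof}
For $h<m\le n$, the two factors of a word of $X_m$ cannot both be longer than $h$. Hence
\[
 x_m=T_m+\sum_{h<j<m}(\ell_jr_{m-j}+r_j\ell_{m-j}).
\]
Multiplying by $F_{n-m}$ and summing over $m$ gives the equality, for any splitting. Its right-hand side, and the numbers $\lambda_{n-m},\rho_{n-m}$ in it, depend only on the first $h$ levels. Keep these levels, and for $h<m<n$ put the whole of level $m$ in $L$ if $\lambda_{n-m}=0$ and in $R$ otherwise. The $n$th level of the new splitting then has size $\sum T_mF_{n-m}$, and Lemma~\ref{lem-split}(ii) gives the inequality.
\end{proof}

We use the values $C(4,2)=1$, $C(6,2)=3$ and $C(8,2)=8$ from~\cite{Chee13}. We also use $C(10,2)\ge24$ and $C(12,2)\ge81$, which come from the Gilbert--Levenshtein code of all words $0001\bd x1$ with $\bd x$ avoiding $000$.

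\begin{theorem}\label{thm-size}
For all $n,q\ge2$,
\[
 B(n,q)=\begin{cases}C(n,q)+1&\text{if $q=2$ and }n\in\{4,6,8\},\\ C(n,q)&\text{otherwise.}\end{cases}
\]
\end{theorem}

\begin{proof}
There are $2$, $4$ and $9$ primitive Dyck words of length at most $4$, $6$ and $8$, so only the upper bounds need proof.

Call a deficient level $i$ {\em covered} if $r_{i-t}\ge1$ and $\rho_t\ge1$ for some $1\le t<i$. For $q=2$ we have $\rho_1=0$, so the level $2$ is never covered. Thus, if $i$ is covered, rule (c) has put some $\bd w\in S_i$ in $L$. For $\bd y\in R_{i-t}$, Eq.~\eqref{eq-pad} gives $\bd w^{n/i-1}\bd y\in R_{n-t}$, where $h<n-t<n$. Different levels give words with different owners, and each of these words contributes at least $1$ to the sum on the left in Lemma~\ref{lem-loss}. Together with Lemma~\ref{lem-def}, this shows that
\begin{equation}\label{eq-unc}
 |S|\le C(n,q)+\#\{\text{deficient levels that are not covered}\}.
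\end{equation}
Let $i$ be deficient and not covered. Recall that $x_i\le3$.

\begin{itemize}
\item Case (i): $q\ge3$.

Since $\ell_1r_1=x_2\le3$, we have $\ell_1=1$ and $r_1\ge2$. So $\rho_1\ge1$, and therefore $r_{i-1}=0$. Then $i\ge3$ and $x_i\ge\ell_{i-1}r_1=x_{i-1}r_1\ge4$, a contradiction.

\item Case (ii): $q=2$ and $i\ge3$.

Here $F_1=1$, $F_2=2$ and $\rho_2=1$, so $r_{i-2}=0$ and $i\ge5$. By Lemma~\ref{lem-split}(iii), $x_i\ge x_{i-1}+x_{i-2}$. Hence $x_{i-2}=1$ and $s_i\ge2$, and so $n=2i$.

Suppose that the only word $001$ of $X_3$ lies in $R$. Then $\rho_3=2$, so $r_{i-3}=0$ and $i\ge7$. This gives $x_{i-1}\ge x_{i-2}+\ell_{i-3}r_2\ge2$ and $x_i\ge x_{i-1}+\ell_{i-2}r_2+\ell_{i-3}r_3\ge4$, a contradiction.

So $001\in L$. Then $X_4=\{0011\}$ and $x_5=2$, which forces $i\in\{5,6\}$. If $i=6$, then $r_4=0$ and $x_6=3$. By rule (c), one of the following holds:
\begin{enumerate}
\item[(A)] $n=10$, $001\in L$, and $\ell_5=r_5=1$;
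\item[(B)] $n=12$, $001\in L$, $0011\in L$, $\ell_6=2$, and $r_6=1$.
\end{enumerate}

\item Case (iii): $q=2$ and $i=2$.

Now $01\in S$ and $n$ is even. Step 1 puts $001$ in $L$, so $X_4=\{0011\}$. If $n\ge6$ and $0011\notin S$, then $0011\in L$, and $0011(01)^{n/2-2}\in X_n$ is owned by $01$. This contradicts $o_2<s_2=1$. So $n=4$ or $0011\in S$, and Lemma~\ref{lem-ext}(i) gives $n\in\{4,6,8,10\}$. If $n=10$, rule (a) puts $0011$ in $L$. Step 1 then puts $001\cdot01$ in $L$ and $0011\cdot1$ in $R$, so (A) holds.
\end{itemize}

Unless (A) or (B) holds, the theorem now follows from~\eqref{eq-unc}. In these two cases, $(\ell_1,\ell_2,\ell_3)=(1,0,1)$ and $(r_1,r_2,r_3)=(1,1,0)$, and we evaluate the sum in Lemma~\ref{lem-loss} directly.

In case (A), $\ell_4+r_4=1$, and
\[
 (F_4,\dots,F_0)=(5+r_4,3,2,1,1),\qquad (T_6,\dots,T_{10})=(2+\ell_4,1+r_4,1,1,1).
\]
The sum is $22$ for both values of $\ell_4$. As $d\le2$, we get $|S|\le24\le C(10,2)$.

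In case (B), $\ell_5+r_5=2$, and
\begin{align*}
 (F_5,\dots,F_0)&=(8+\max\{\ell_5,r_5\},\,5,\,3,\,2,\,1,\,1),\\
 (T_7,\dots,T_{12})&=(3+\ell_5,\,2+r_5,\,1+r_5,\,1+\ell_5r_5,\,\ell_5+2r_5,\,2).
\end{align*}
The sum is $67$, $66$ or $69$ for $\ell_5=0$, $1$ or $2$. As $d\le4$, we get $|S|\le73<C(12,2)$.
\end{proof}

The hypothesis cannot be weakened further to ``overlap-free prefix code'' for any $n\ge3$. Indeed, by Lemma~\ref{lem-comp}, a largest non-overlapping code of length $n$ is the level $X_n$ of some splitting, and after reversal we may assume that $R_{n-1}\neq\emptyset$. By Lemma~\ref{lem-split}(i), $R_{n-1}\cup X_n$ is an overlap-free prefix code with more than $C(n,q)$ words.

\section{The maximum Kraft sum of cross-fix-free codes}\label{sec-kraft}
Theorem~\ref{thm-size} says that nesting codewords is almost useless when the lengths are bounded above. We now bound them below instead, and measure a code by its Kraft sum $\kappa(S)=\sum_{\bd w\in S}q^{-|\bd w|}$. The problem is the following.

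``{\em Find the supremum $K(n,q)$ of $\kappa(S)$ over the $q$-ary cross-fix-free codes whose words all have length at least $n$.}''

Under the subword condition the Kraft sum is at most $1/n$. This is because, in a uniformly random sequence, the $n$ events ``a codeword starts at position $j$'', $1\le j\le n$, are then disjoint, and each has probability $\kappa(S)$.

For a splitting, put
\[
 u_m=1-\kappa(L_{\le m}),\qquad v_m=1-\kappa(R_{\le m})\qquad(m\ge0),
\]
and let $L(z)=\sum_m\ell_m(z/q)^m$ and $R(z)=\sum_m r_m(z/q)^m$. Lemma~\ref{lem-split}(ii) says that $(1-L(z))(1-R(z))=1-z$. Therefore
\[
 U(z):=\sum_{m\ge0}u_mz^m=\frac1{1-R(z)},\qquad V(z):=\sum_{m\ge0}v_mz^m=\frac1{1-L(z)},
\]
and $U(z)V(z)=1/(1-z)$. So $u_m$ and $v_m$ are positive and nonincreasing, and for $m\ge1$,
\begin{equation}\label{eq-ren}
 u_m=\sum_{j=1}^m\frac{r_j}{q^j}u_{m-j},\qquad v_m=\sum_{j=1}^m\frac{\ell_j}{q^j}v_{m-j},\qquad \sum_{j=0}^mu_jv_{m-j}=1 .
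\end{equation}

The second inequality in part (i) below is a form of Zakharov's inequality~\cite[Theorem~1.1]{Zak26}, and part (i) as a whole contains~\eqref{eq-lev}.

\begin{lemma}\label{lem-tail}
{\rm(i)} For $m\ge1$, we have $x_{m+1}q^{-m-1}\le u_mv_m\le m^m/(m+1)^{m+1}$.

{\rm(ii)} If the splitting is compatible with a cross-fix-free code $S$, then $\kappa(S_{>m})\le\min\{u_m,v_m\}$ for all $m\ge0$.
\end{lemma}

\begin{proof}
(i) Truncate $L(z)$ and $R(z)$ after degree $m$, obtaining $\bar L$ and $\bar R$. Then $(1-\bar L)(1-\bar R)=1-z+Q(z)$, where $Q$ has nonnegative coefficients and lowest term $x_{m+1}(z/q)^{m+1}$. Also $Q(1)=u_mv_m$, which gives the first inequality. Let $\zeta>1$ satisfy $\bar L(\zeta)=1$. Then $\zeta-1=Q(\zeta)\ge\zeta^{m+1}u_mv_m$, and $(\zeta-1)/\zeta^{m+1}$ is largest at $\zeta=1+1/m$.

(ii) By Lemmas~\ref{lem-split} and~\ref{lem-comp}, $R_{\le m}\cup S_{>m}$ is a prefix code and $L_{\le m}\cup S_{>m}$ is a suffix code. Apply Kraft's inequality to both.
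\end{proof}

The following construction provides the codes for this section and the next.

\begin{construction}\label{cons-corner}
Given a splitting and $m\ge1$, let $S^{(m)}$ be the set of words of $R_{>m}$ whose right factor has length at most $m$.
\end{construction}

\begin{lemma}\label{lem-corner}
The code $S^{(m)}$ is cross-fix-free.
\end{lemma}

\begin{proof}
As a subset of $R$, it is an overlap-free prefix code by Lemma~\ref{lem-split}(i). Suppose that $\bd w\in S^{(m)}$ is a proper suffix of a word of $S^{(m)}$ with factors $\bd a$ and $\bd b$. Since $|\bd w|>m\ge|\bd b|$, we have $\bd w=\bd p\bd b$ with $\bd p\in\pre(\bd w)\cap\suf(\bd a)$. This is impossible, because $X$ is overlap-free.
\end{proof}

\begin{theorem}\label{thm-kraft}
For all $n,q\ge2$, we have $K(n,q)^2\le(n-1)^{n-1}/n^n$. For fixed $q$ and $n\to\infty$,
\[
 K(n,q)=\frac{1+o(1)}{\sqrt{en}} .
\]
\end{theorem}

\begin{proof}
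The upper bound is Lemma~\ref{lem-tail} with $m=n-1$. For the lower bound, let $n$ be large and put
\[
 \alpha=\sqrt{e/n},\qquad \beta=1/\sqrt{en},\qquad k=\lceil\log_qn\rceil .
\]
We build a splitting in four stages. The first three make $u_n\ge(1-o(1))\beta$ and $v_n\sim\beta$. The use of base-$q$ digits in the first stage follows~\cite[Section~2]{Blackburn26}.

{\em Stage 1.} For $1\le j\le k$, take $\ell_j=q\lceil\alpha q^{j-1}\rceil-\lceil\alpha q^j\rceil$. This is possible since $0\le\ell_j\le q-1\le x_j$. We get $r_1=1$ and $q^ju_j=\lceil\alpha q^j\rceil$, so $u:=u_k$ satisfies $\alpha\le u\le\alpha+1/n$. For $2\le j\le k$, Eq.~\eqref{eq-ren} gives $q^ju_j\ge r_j+1$, and hence $r_j\le\alpha q^j$. Thus $v_k\ge1-1/q-k\alpha>\beta$.

{\em Stage 2.} Put the following levels entirely in $R$, for as long as this keeps $v_j\ge\beta$. Let $m\ge k$ be the last level reached. During this stage $u_j=u$, and~\eqref{eq-ren} gives $v_j\le(1-u)v_{j-k}$. Hence $\beta\le(1-\alpha)^{\lfloor m/k\rfloor}$, and $m=O(\sqrt n\log^2n)$. Put $v=v_m$. By the choice of $m$ and Lemma~\ref{lem-tail}(i),
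\[
 v\ge\beta>v-x_{m+1}q^{-m-1}\ge(1-u)v .
\]
So $v\sim\beta$ and $uv\sim1/n$.

{\em Stage 3.} Put the levels $m+1,\dots,n$ entirely in $L$, so that $v_n=v$. Let $P(z)=\sum_{j\le m}r_j(z/q)^j$. Then $P(1)=1-v$ and $\mu:=P'(1)=\sum_{j=0}^{m-1}(v_j-v)$. The last identity in~\eqref{eq-ren}, at the index $m+k$, gives
\[
 1\le u\sum_{j=0}^{m-1}v_j+(k+1)v=u\mu+muv+(k+1)v=u\mu+o(1).
\]
Therefore $\zeta:=1+v/\mu\le1+(1+o(1))/n$. By convexity, $P(\zeta)\ge1$. We claim that $u_j\ge u\zeta^{-j}$ for $0\le j\le n$. This is clear for $j\le m$. For $m<j\le n$, induction and~\eqref{eq-ren} give $u_j\ge u\zeta^{-j}P(\zeta)$, as required. Hence $u_n\ge(1-o(1))\alpha/e=(1-o(1))\beta$.

{\em Stage 4.} At every level above $n$, put a word in $R$ if its right factor has length at most $n$, and in $L$ otherwise. Then $S^{(n)}=R_{>n}$. By Lemma~\ref{lem-tail}(i), $v_j\to0$ or $u_j\to0$ as $j\to\infty$. In the first case, $\kappa(S^{(n)})=v_n$. In the second case, $\kappa(L_{>n})=u_n$. Since $S^{(n)}$ contains every product of a word of $L_{>n}$ and a word of $R_{\le n}$, we then get $\kappa(S^{(n)})\ge u_n(1-v_n)$. In both cases $\kappa(S^{(n)})\ge(1-o(1))\beta$, and Lemma~\ref{lem-corner} completes the proof.
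\end{proof}

\section{The growth of infinite cross-fix-free codes}\label{sec-inf}
By Theorem~\ref{thm-size} and~\eqref{eq-lev}, every cross-fix-free code satisfies
\begin{equation}\label{eq-cum}
 |S_{\le n}|=O(q^n/n),
\end{equation}
and for each $n$ some code attains this order. We now ask how close {\em one} code can come for all $n$ at once. Under the subword condition it falls short exponentially, since all codewords but one avoid a fixed word. For cross-fix-free codes, the loss is a factor of order $\sqrt n$.

\begin{theorem}\label{thm-inf}
Let $q\ge2$.
\begin{enumerate}
\item[(i)] Every $q$-ary cross-fix-free code $S$ satisfies
\[
 \liminf_{n\to\infty}\frac{n^{3/2}|S_{\le n}|}{q^n}\le\frac q{q-1}\cdot\frac1{2\sqrt\pi},\qquad
 \liminf_{n\to\infty}\frac{n^{3/2}|S_n|}{q^n}\le\frac1{2\sqrt\pi}.
\]
\item[(ii)] For every $\varepsilon>0$, there is a $q$-ary cross-fix-free code $S$ with
\[
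 |S_n|\ge\frac{1-\varepsilon}{2\sqrt\pi}\cdot\frac{q^n}{n^{3/2}}\qquad\text{for all sufficiently large }n.
\]
\end{enumerate}
In particular, both constants in {\rm(i)} are best possible.
\end{theorem}

\begin{proof}
Since $\sum_{j=1}^nq^jj^{-3/2}\sim\frac q{q-1}q^nn^{-3/2}$, the second inequality in (i) follows from the first, and (ii) shows that both are sharp.

(i) Suppose that $|S_{\le j}|\ge\frac q{q-1}\gamma q^jj^{-3/2}$ for some $\gamma>0$ and all large $j$. Put $\kappa_n=\kappa(S_{>n})$. By~\eqref{eq-cum},
\[
 \kappa_n=\frac{q-1}q\sum_{j>n}\frac{|S_{\le j}|-|S_{\le n}|}{q^j}\ge\frac{2\gamma-o(1)}{\sqrt n}.
\]
Take a splitting compatible with $S$. Lemma~\ref{lem-tail}(ii) and~\eqref{eq-ren} give
\[
 1=\sum_{j=0}^nu_jv_{n-j}\ge\sum_{j=0}^n\kappa_j\kappa_{n-j}\ge4\gamma^2\int_0^1\frac{dt}{\sqrt{t(1-t)}}-o(1)=4\pi\gamma^2-o(1).
\]
Hence $\gamma\le1/(2\sqrt\pi)$.

(ii) We first choose the numbers $\ell_m$ and $r_m$ so that the two sides stay balanced. The integers $\delta_m=q^m(u_m-v_m)$ satisfy $\delta_0=0$ and
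\[
 \delta_m=q\delta_{m-1}-(\ell_m-r_m).
\]
Take $\ell_1=\lfloor q/2\rfloor$, so that $|\delta_1|\le1$. At level $m\ge2$, the difference $\ell_m-r_m$ can be any of $-x_m,-x_m+2,\dots,x_m$, and $x_m\ge q-1$. So we can keep $|\delta_m|\le1$ for all $m$. Then $|\ell_m-r_m|\le q+1$, and $E(z)=U(z)-V(z)$ is analytic for $|z|<q$.

Put $W=1-(L(z)+R(z))/2=(1-z)(U+V)/2$. Since $UV=1/(1-z)$,
\[
 W(z)^2=(1-z)G(z),\qquad G(z)=1+\tfrac14(1-z)E(z)^2 .
\]
The series $L(z)+R(z)$ has nonnegative coefficients with sum at most $2$, and its linear coefficient is positive. So $W(z)\ne0$ when $|z|\le1$ and $z\ne1$. As $G(1)=1$, the function $G$ has no zero in some disc of radius greater than $1$. Therefore $W(z)=\sqrt{1-z}\,H(z)$, where $H$ is analytic in that disc. Also $H(1)=1$, because $W>0$ on $[0,1)$. It follows (see~\cite[Theorem~VI.12]{FS09}) that the $m$th coefficient of $W$ is asymptotic to that of $\sqrt{1-z}$, namely to $-m^{-3/2}/(2\sqrt\pi)$. Hence
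\begin{equation}\label{eq-bal}
 \ell_m\sim r_m\sim\frac{q^m}{2\sqrt\pi\,m^{3/2}} .
\end{equation}
Moreover, $W(1)=0$ means that $u_m+v_m\to0$.

Fix $m\ge1$ with $v_m<\varepsilon$. Let $A_n$ be the set of words of $X_n$ whose right factor has length at most $m$. By~\eqref{eq-bal}, as $n\to\infty$,
\[
 |A_n|=\sum_{j=1}^m\ell_{n-j}r_j\sim(1-v_m)\,r_n .
\]
Since $v_m>0$, there is an $n_0>m$ with $|A_n|\le r_n$ for all $n\ge n_0$. So far we have prescribed only how many words go to each side, and the sizes $x_n$ and $|A_n|$ depend only on these numbers. We may therefore choose the splitting so that $A_n\subseteq R_n$ for all $n\ge n_0$. Then $S^{(m)}$ contains all these sets $A_n$, and it is cross-fix-free by Lemma~\ref{lem-corner}.
\end{proof}

For $q=2$, the sharp constant for $|S_{\le n}|$ is $1/\sqrt\pi$. Bilotta's code of primitive Dyck words has the right order of growth, with lower limit $2/(3\sqrt{2\pi})$. It therefore misses the optimum by the factor $3/\sqrt2$.

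\section{Conclusion}\label{sec-con}
We have determined what is gained by allowing a codeword of a variable-length non-overlapping code to occur strictly inside another. For lengths at most $n$, the bound $C(n,q)$ of Wang and Wang remains valid, apart from the binary lengths $4$, $6$ and $8$, where Dyck words give one more codeword. For lengths at least $n$ and fixed $q$, the Kraft sum rises from at most $1/n$ to $(1+o(1))/\sqrt{en}$. For infinite codes, an exponential loss against $C(n,q)$ becomes a loss of order $\sqrt n$. It would be interesting to determine the largest Kraft sum when the lengths are confined to an interval $[n,N]$, as a function of $N$.

\end{document}
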